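# A Short Proof of the Graph Neural Network Confidence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the confidence bound of Kassraie, Krause and Bogunovic for a graph neural network (GNN) trained by gradient descent. Its proof imports two substantial results on deep ReLU networks: concentration of the tangent kernel, and stability of the gradient near initialization. We derive both from one estimate, based on the observation that all activation patterns near initialization send a small block of coordinates into a common low-dimensional subspace. A single recursion for gradient descent then gives the confidence bound. The proof uses only textbook concentration inequalities, and the required width remains polynomial in the depth and polylogarithmic in the number of nodes. The resulting interval has no additive error, and its optimization term vanishes with training.

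## 1 Introduction

A bandit algorithm that estimates rewards with a neural network needs to know how far to trust the estimate. For rewards defined on graphs, Kassraie, Krause and Bogunovic [1] answer this with a confidence interval centered at the output of a trained GNN. This is their main result, and it leads to a regret bound that does not grow with the number of nodes.

For a linear model, such an interval takes a few lines to prove. The difficulty is to show that a deep ReLU network behaves linearly at a width polynomial in its depth. Bounding the layers separately loses an exponential factor, and the activation patterns met during training depend on all the random weights.

In this paper, we resolve both issues with one lemma. In each layer, we mark the few neurons whose initial input is near zero. We then follow a small subspace through the network, adding the marked coordinates to it at every layer. The enlarged subspace accommodates every relevant activation pattern, yet it is independent of the next weight matrix. That layer can therefore stretch it only slightly.

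**Related Work.** The proof in [1] follows the neural bandit analyses of [2, 3]. It cites kernel concentration from Arora et al. [4], and perturbation bounds from [2, 5] that rest on the theory of Allen-Zhu, Li and Song [6]. It then compares two gradient descent trajectories and applies the kernel confidence bound of Vakili et al. [7]. Wu and Amini [8] give a related analysis for Thompson sampling on graphs. Finite-width tangent kernels are also studied in [9, 10].

We reuse several ideas. Coordinate blocks, fractional activation masks and telescoping products appear in [6]. Marking near-zero neurons is standard for shallow networks [11], and masked Gaussian layers are controlled on low-dimensional subspaces in [12]. Our forward-pass estimate is of the kind proved in [13]. Our kernel recursion is a finite-width form of the induction of Jacot et al. [14], and uses quadratic-form concentration as in [15]. The linear representation of the reward is from [2], and the split into bias and noise is from [7]. The step we have not seen elsewhere is the enlargement of the subspace by the marked coordinates, which removes the union bound over activation patterns.

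**Main Contributions.** We give a self-contained proof of the GNN confidence bound (Theorem 4.2), including the network estimates that [1] imports (Proposition 3.1). The whole argument consists of Appendices A and C.1, and Table 1 compares it with the original. We also correct two scaling slips in the printed statement, and include short derivations of the information gain and regret bounds.

| Ingredient | In [1] | Here |
|---|---|---|
| Kernel concentration | cited from [4] | forward recursion, using Lemma A.2 |
| Gradient norm, gradient drift, Taylor error | cited from [2, 5] | telescoping sum, using Lemma A.2 |
| Training | two coupled trajectories and a cited residual bound | one recursion |
| Statistical error | cited from [7] | direct computation at step $J$ |

*Table 1: Ingredients of the two proofs.*

## 2 Problem Statement

In round $i$, a learner picks a graph $G_i$ from a finite set $\mathcal G$ and receives $y_i=f^*(G_i)+\epsilon_i$. The noise variables are i.i.d., centered and sub-Gaussian with variance proxy $\sigma^2$. With $G^*$ a maximizer of $f^*$, the regret is $R_T=\sum_{i\le T}(f^*(G^*)-f^*(G_i))$.

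**Graph Domain.** Each graph has $N$ nodes. Node $j$ of $G$ carries a unit vector $\bar h_{G,j}\in\mathbb S^{d-1}$, the normalized sum of the features in its neighborhood.

**Reward Model.** The reward has norm at most $B$ in the reproducing kernel Hilbert space of the kernel $k_{\rm GNN}$ defined below. As in [1], the matrix $K=[k_{\rm GNN}(G,G')]_{G,G'\in\mathcal G}$ has smallest eigenvalue $\lambda_0>0$. The vector $\mathbf f=(f^*(G))_{G\in\mathcal G}$ thus satisfies $\mathbf f^\top K^{-1}\mathbf f\le B^2$.

Throughout, $c,C>0$ are universal constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors, including parameter vectors, and is the operator norm for matrices.

## 3 Graph Neural Networks

Let $\theta=(W_1,\dots,W_{L+1})$, with $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{1\times m}$. For a unit vector $x$, set
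$$a_0=x,\qquad z_l=W_la_{l-1},\qquad a_l=\sqrt{2/m}\,(z_l)_+,\qquad F(x;\theta)=z_{L+1}.$$
The initialization $\theta^0$ has i.i.d. standard normal entries. Gradients are computed by the chain rule, with ReLU slope zero at the origin. The GNN is
$$f_{\rm GNN}(G;\theta)=\frac{\sqrt m}{N}\sum_{j=1}^N\big(F(\bar h_{G,j};\theta)-F(\bar h_{G,j};\theta^0)\big).$$
This is the network of [1]. The subtraction enforces their assumption of zero initial output and changes no gradient. We write $\phi(G)=\nabla_\theta f_{\rm GNN}(G;\theta^0)/\sqrt m$.

**Lazy (NTK) Regime.** For standard normal $g,g'$ with correlation $s$, the arc-cosine formulas [16] read
$$\kappa_0(s):=2\,\mathbb P(g>0,g'>0)=1-\frac{\arccos s}{\pi},\qquad \kappa_1(s):=2\,\mathbb E[g_+g'_+]=s\kappa_0(s)+\frac{\sqrt{1-s^2}}{\pi}.$$
Both functions take values in $[0,1]$. The first is $\frac12$-Hölder, and the second is $1$-Lipschitz because $\kappa_1'=\kappa_0$. For unit vectors $x,x'$, define
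$$\rho_0=k_1=x^\top x',\qquad \rho_l=\kappa_1(\rho_{l-1}),\qquad k_{l+1}=\rho_l+\kappa_0(\rho_{l-1})\,k_l .$$
Note that $|k_l|\le l$. The neural tangent kernel is $k_{\rm NN}(x,x')=k_{L+1}$, and its graph version is
$$k_{\rm GNN}(G,G')=\frac1{N^2}\sum_{j,j'}k_{\rm NN}(\bar h_{G,j},\bar h_{G',j'}).$$
In this parameterization $k_{\rm NN}(x,x)=L+1$, so we use the bound $k_{\rm GNN}\le L+1$ where [1] uses $1$.

**Proposition 3.1.** *Let $m\ge CL^9$ and $\zeta=CL^4m^{-1/6}$. For fixed unit vectors $x,x'$, with probability at least $1-C\exp(-cm^{1/3})$:*

*(a) $|\langle\nabla F(x;\theta^0),\nabla F(x';\theta^0)\rangle-k_{\rm NN}(x,x')|\le\zeta$.*

*(b) $\|\nabla F(x;\theta)-\nabla F(x;\theta^0)\|\le\zeta$ for all $\theta$ with $\|\theta-\theta^0\|\le cL^{-2}m^{-1/3}$.*

The proof is in Appendix A. Averaging (a) over nodes shows that $k_{\rm GNN}(G,G')$ is the infinite-width limit of $\phi(G)^\top\phi(G')$, which is its definition in [1].

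## 4 GNN Bandits

### 4.1 Information Gain

Let $\gamma_T$ be the maximum of $\frac12\log\det\big(I+\lambda^{-1}[k_{\rm GNN}(G_i,G_j)]_{i,j\le T}\big)$ over sequences in $\mathcal G$. The next bound, proved in Appendix B, is needed only to turn the regret bound into a rate. It is Theorem 4.1 of [1] without the logarithmic factor.

**Theorem 4.1 (Information Gain Bound).** *For fixed $d\ge2$, $L$ and $\lambda$, we have $\gamma_T=O(T^{(d-1)/d})$, uniformly in $N$ and $\mathcal G$.*

### 4.2 Confidence Sets

Starting at $\theta^0$, run $J$ steps of gradient descent with learning rate $\eta$ on
$$\mathcal L(\theta)=\frac1t\sum_{i<t}\big(f_{\rm GNN}(G_i;\theta)-y_i\big)^2+m\lambda\|\theta-\theta^0\|^2 .$$
Call the result $\theta^{(J)}$, and define
$$\hat\mu(G)=f_{\rm GNN}(G;\theta^{(J)}),\qquad \hat\sigma^2(G)=\lambda\,\phi(G)^\top Z^{-1}\phi(G),\qquad Z=\lambda I+\frac1t\sum_{i<t}\phi(G_i)\phi(G_i)^\top .$$
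Let $Y^2=\frac1t\sum_{i<t}f^*(G_i)^2$, which is at most $(L+1)B^2$.

**Theorem 4.2 (GNN Confidence Bound).** *Let $\delta\in(0,1)$, $\lambda>0$, $J\ge1$ and $0<\eta\le(6m(L+\lambda))^{-1}$. Assume that $(\epsilon_i)_{i<t}$ is independent of $(\theta^0,(G_i)_{i<t})$, and that*
$$m\ge{\rm poly}\big(t,L,B,\sigma,|\mathcal G|,\lambda,\lambda^{-1},\lambda_0^{-1},\log(N/\delta)\big).$$
*Then, with probability at least $1-\delta$, every $G\in\mathcal G$ satisfies $|f^*(G)-\hat\mu(G)|\le\beta_t\hat\sigma(G)$, where*
$$\beta_t=\sqrt2B+\frac{2\sigma}{\sqrt{\lambda t}}\sqrt{\log\frac{2|\mathcal G|}{\delta}}+\frac{Y}{\sqrt\lambda}(1-2m\eta\lambda)^J .$$

The proof is in Appendix C.1.

**Comparison with the original statement.** The formal version in [1, Theorem C.1] has an additive error and the coefficient
$$\sqrt2B+\frac{\sigma}{\sqrt\lambda}\sqrt{2\log\frac{2|\mathcal G|}{\delta}}+\sqrt{\frac{2B}{m\eta\lambda}}\Big(\sqrt2+(1-m\eta\lambda)^{J/2}\Big).\tag{1}$$
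Its width also depends on $\lambda^{-1}$, through its helper lemmas, and leaves $\sigma$ implicit. Our first term agrees with (1), and our second is no larger once there is an observation ($t\ge2$). Two points of scaling remain.

1. The proof in [1] works with the Gaussian process posterior variance for regularizer $t\lambda$, which is our $\hat\sigma^2$. The display in its main text omits the factor $\lambda$. For $\lambda\le1$ our variance is the smaller one, so both readings are covered. For $\lambda>2$ and large $B$, the version without the factor fails already with no data.

2. The factor $\sqrt B$ in (1) comes from taking the mean *squared* reward to be at most $B$. If $Y^2\le B$, our third term is smaller than that of (1). Since $m\eta Y^2\le B^2/3$, the same is true whenever $B\le12$ or $J\ge\log(B)/(4m\eta\lambda)$.

Under the conventions of the original proof, Theorem 4.2 therefore implies the original bound term by term.

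The factor $\sqrt B$ cannot be kept for all $B$ and $J$. Take a single one-node graph, with $L=99$, $f^*=10B$, $\sigma=0$, $\lambda=1$, $m\eta=1/600$, $J=2$ and any $t\ge2$. Put $s=100(t-1)/t$. As $m\to\infty$, equation (C.4) below gives
$$\hat\mu\to\Big(1-\big(1-\tfrac{1+s}{300}\big)^2\Big)\frac{s}{1+s}\,10B<6B,\qquad \hat\sigma^2\to\frac{100}{1+s}<2 .$$
The error exceeds $4B$, whereas (1) would allow only $2B+O(\sqrt B)$.

### 4.3 Bandit Optimization with Graph Neural Networks

The algorithm GNN-PE of [1] runs episodes of lengths $n=1,2,4,\dots$, starting with all graphs active. In each round it queries an active graph of largest posterior variance
$$\lambda\,\phi(G)^\top\Big(\lambda I+\sum_i\phi(G_i)\phi(G_i)^\top\Big)^{-1}\phi(G),\tag{2}$$
where the sum covers the earlier queries of the episode. At the end of the episode it trains on that episode's data. It keeps the active graphs whose upper bound $\hat\mu+\beta\hat\sigma$ is at least the largest active lower bound $\hat\mu-\beta\hat\sigma$.

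Formula (2) is the variance used in the regret proof of [1]. To match it, we train with $t=n+1$ and with coefficient $\lambda/t$ in place of $\lambda$. With a fixed coefficient in the averaged loss, $\hat\sigma$ would not tend to zero. We also require enough gradient steps to remove the optimization bias seen above. The statement in [1] allows every $J\ge1$, which we do not claim for the regret.

**Theorem 4.3.** *Let $E=\lceil\log_2(T+1)\rceil$, $0<\eta\le(6m(L+\lambda))^{-1}$, and*
$$\beta=3B+\frac{2\sigma}{\sqrt\lambda}\sqrt{\log\frac{2|\mathcal G|E}{\delta}},\qquad J\ge\frac{T\log(1+(L+1)T/\lambda)}{4m\eta\lambda}.$$
*If $m$ is at least a polynomial in the parameters of Theorem 4.2, with $T$ in place of $t$, then with probability at least $1-\delta$,*
$$R_T\le2B\sqrt{L+1}+C\beta\sqrt{(\lambda+L)\,T\gamma_T}.$$

The proof is in Appendix C.2. Together with Theorem 4.1, this gives $R_T=\tilde O(T^{(2d-1)/(2d)})$ with no dependence on $N$.

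## 5 Conclusion

The GNN confidence bound reduces to one fact about random layers: a masked Gaussian matrix barely stretches a small subspace that is independent of it. Adding the uncertain neurons to that subspace makes the fact uniform near initialization. The graph enters only through an average over nodes, so the proof also covers any fixed convex combination of node outputs. We have not tried to optimize the degree of the polynomial width.

# Supplementary Material

## A The Network Near Initialization

Set $\tau=m^{-1/3}$. Since $m\ge CL^9$, we may assume that $\tau L^3$ is below any fixed universal constant. We use three standard facts [17, Proposition 5.16, Lemmas 5.2 and 5.4, Corollary 5.35].

* **Bernstein's inequality.** Let $X_1,\dots,X_m$ be independent, with $|X_i|\le M(1+g_i^2+g_i'^2)$ for some standard normal $g_i,g_i'$. For $0<s\le1$, their average is within $Ms$ of its mean, except with probability $2e^{-cms^2}$.
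* **Nets.** The unit sphere of an $n$-dimensional space contains a set of at most $9^n$ points on which every quadratic form attains at least half of its maximum absolute value over the sphere.
* **Gaussian matrices.** A standard Gaussian matrix with at most $m$ rows and columns has norm at most $3\sqrt m$, except with probability $2e^{-m/2}$.

Let $w\sim\mathcal N(0,I_m)$ be independent of a matrix $H$. Diagonalizing the symmetric part of $H$ and applying Bernstein's inequality gives
$$|w^\top Hw-\operatorname{tr}H|\le\tau m\|H\|\tag{A.1}$$
except with probability $2e^{-cm\tau^2}$.

Below we exclude $O(mL+L^4)$ events, each of probability at most $2\exp(-cm^{1/3})$. Their union has probability at most $C\exp(-cm^{1/3})$, and all statements in this appendix hold outside it.

Unmarked quantities refer to $(x,\theta^0)$, and primed ones to $(x',\theta^0)$. Define
$$D_l=\operatorname{diag}(\mathbf 1\{z_{l,i}>0\}),\qquad S_l=\{i:|z_{l,i}|\le\tau\},\qquad p_l=\tfrac2m\operatorname{tr}(D_lD_l'),\qquad U_l=\sqrt{2/m}\,W_l .$$

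### A.1 Forward Pass and Products of Layers

**Lemma A.1 (Forward pass).** *For $1\le l\le L$, and symmetrically in $x,x'$,*
$$\tfrac12\le\|a_l\|\le2,\qquad |S_l|\le3\tau m,\qquad p_l\le1+\tau,$$
$$|a_l^\top a_l'-\rho_l|\le CL\tau,\qquad |p_l-\kappa_0(\rho_{l-1})|\le C\sqrt{L\tau}.$$

*Proof.* Let $s_l$ be the cosine of the angle between $a_l$ and $a_l'$. We induct on $l$, conditioning on $W_1,\dots,W_{l-1}$. The pairs $(z_{l,i}/\|a_{l-1}\|,\,z_{l,i}'/\|a_{l-1}'\|)$ are then i.i.d. pairs of standard normals with correlation $s_{l-1}$. By Bernstein's inequality, each of
$$\frac{\|a_l\|^2}{\|a_{l-1}\|^2},\qquad\frac{a_l^\top a_l'}{\|a_{l-1}\|\|a_{l-1}'\|},\qquad p_l,\qquad\frac{|S_l|}{m}$$
is within $\tau$ of its mean. These means are $1$, $\kappa_1(s_{l-1})$, $\kappa_0(s_{l-1})$ and at most $2\tau$.

Hence $(1-\tau)^l\le\|a_l\|^2\le(1+\tau)^l$, likewise for $a_l'$, and $|s_l-\kappa_1(s_{l-1})|\le4\tau$. Since $\kappa_1$ is $1$-Lipschitz, $|s_l-\rho_l|\le4l\tau$. The claims follow, the last by the Hölder continuity of $\kappa_0$. ∎

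Call a diagonal matrix $\tilde D_l$ *admissible* if its entries lie in $[0,1]$ and agree with those of $D_l$ outside $S_l$. Call $\tilde U_l=\sqrt{2/m}\,\tilde W_l$ admissible if $\|\tilde W_l-W_l\|\le1$. A *segment* is a product of consecutive factors, possibly none, of
$$\tilde U_{L+1}\tilde D_L\tilde U_L\cdots\tilde D_2\tilde U_2\tilde D_1 .$$

**Lemma A.2 (Uniform bound on segments).** *Simultaneously for all admissible choices, every segment has norm at most $CL$.*

*Proof.* **Step 1 (One layer).** Let $n=c_1m/L^2$, where $c_1$ is a small universal constant. Fix a vector $a$ with $\|a\|\ge\frac12$ and a subspace $V\subseteq\mathbb R^m$ of dimension at most $n$. For independent standard Gaussian vectors $w_i$, consider the quadratic form
$$q(v)=\frac2m\sum_{i=1}^m\mathbf 1\{w_i^\top a\ge-\tau\}\,(w_i^\top v)^2 .$$
Let $\|v\|=1$. By the symmetry $w\mapsto-w$, the region $w^\top a>0$ contributes exactly $1$ to $\mathbb Eq(v)$. The strip $-\tau\le w^\top a\le0$ has probability at most $\tau$, so by Cauchy–Schwarz it contributes at most $2\sqrt{3\tau}\le1/L$.

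Bernstein's inequality on a net gives $|q-\mathbb Eq|\le1/L$ on the unit sphere of $V$, except with probability $2\cdot9^ne^{-cm/L^2}$. For small $c_1$, this is at most $2e^{-cm/(2L^2)}$. Thus
$$q(v)\le(1+2/L)\|v\|^2\qquad\text{for all }v\in V.\tag{A.2}$$

**Step 2 (One subspace for all masks).** Split the $m$ coordinates into $O(L^2)$ blocks of size at most $n/2$. Fix a block and a layer $k\ge1$. Let $V_k$ be the coordinate subspace of that block, and for $k<j\le L$ set
$$V_j=D_jU_jV_{j-1}+\operatorname{span}\{e_i:i\in S_j\}.$$
For every admissible $\tilde D_j$, the map $\tilde D_jU_j$ sends $V_{j-1}$ into $V_j$. By Lemma A.1, $\dim V_j\le n/2+3L\tau m\le n$.

Both $V_{j-1}$ and $a_{j-1}$ are determined by $W_1,\dots,W_{j-1}$. Conditionally on these, apply Step 1 to the rows of $W_j$, with $V=V_{j-1}$ and $a=a_{j-1}$. An admissible mask vanishes wherever $z_{j,i}<-\tau$, so
$$\|\tilde D_jU_jv\|^2\le q(v)\le(1+2/L)\|v\|^2\qquad\text{for all }v\in V_{j-1}.$$
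This uses one event for each choice of block, $k$ and $j$, regardless of the masks.

It follows that $\tilde D_lU_l\cdots\tilde D_{k+1}U_{k+1}$ has norm at most $(1+2/L)^{L/2}\le e$ on each block. By Cauchy–Schwarz over the $O(L^2)$ blocks, its full norm is at most $CL$. A general segment with unperturbed weights has at most one more factor at each end, and $\|U_j\|\le3\sqrt2$ for $j\ge2$. All such segments therefore have norm at most $\Lambda=CL$.

**Step 3 (Perturbed weights).** Expand a segment in the differences $\tilde U_j-U_j$, each of norm at most $\sqrt{2/m}$. A term with $i$ differences contains $i+1$ segments covered by Step 2. The total is at most $\Lambda(1+\Lambda\sqrt{2/m})^L\le e\Lambda$. ∎

### A.2 Proof of Proposition 3.1

**Part (a).** Let $A_l$ be the Jacobian of $a_l$ with respect to $(W_1,\dots,W_l)$. It sends a direction $(\Delta_1,\dots,\Delta_l)$ to
$$\sqrt{2/m}\sum_{k\le l}D_lU_l\cdots U_{k+1}D_k\,\Delta_ka_{k-1}.$$
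The two lemmas, applied to both inputs, give $\|A_l\|,\|A_l'\|\le CL^{3/2}/\sqrt m$. So $H_l=A_lA_l'^\top$ has norm at most $CL^3/m$.

Write $\Theta_{l,i}=\langle\nabla z_{l,i},\nabla z_{l,i}'\rangle$, and let $w_i$ be row $i$ of $W_{l+1}$. The chain rule gives
$$\Theta_{l+1,i}=a_l^\top a_l'+w_i^\top H_lw_i,\qquad \operatorname{tr}H_l=\frac2m\sum_j(D_lD_l')_{jj}\,\Theta_{l,j}.$$
Since $w_i$ is independent of $H_l$, (A.1) lets us replace the quadratic form by the trace at a cost of $CL^3\tau$.

Put $\mathcal E_l=\max_i|\Theta_{l,i}-k_l|$. Then $\mathcal E_1=0$ and $|\operatorname{tr}H_l-p_lk_l|\le p_l\mathcal E_l$. Comparing with $k_{l+1}=\rho_l+\kappa_0(\rho_{l-1})k_l$ and using Lemma A.1,
$$\mathcal E_{l+1}\le(1+\tau)\mathcal E_l+CL\tau+CL\sqrt{L\tau}+CL^3\tau .$$
Hence $\mathcal E_{L+1}\le CL^4\sqrt\tau$, which is (a).

**Part (b).** Let $\|\theta-\theta^0\|\le r:=c\tau/L^2$. Tildes now denote quantities at $(x,\theta)$, and $\Delta_l=\tilde W_l-W_l$.

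We first show by induction that $\|\tilde z_l-z_l\|\le\tau$. For $l=1$, the difference is $\Delta_1x$, of norm at most $r$. Suppose the claim holds up to layer $l$. For $j\le l$, no neuron outside $S_j$ changes sign. The secant slopes of the ReLU thus give an admissible $\bar D_j$ with $(\tilde z_j)_+-(z_j)_+=\bar D_j(\tilde z_j-z_j)$, and
$$\tilde z_{j+1}-z_{j+1}=\tilde U_{j+1}\bar D_j(\tilde z_j-z_j)+\Delta_{j+1}a_j .$$
Unrolling writes $\tilde z_{l+1}-z_{l+1}$ as a sum of $l+1$ segments applied to vectors of norm at most $2r$. Its norm is at most $CL^2r\le\tau$ when $c$ is small, which proves the claim. In particular, the actual masks $\tilde D_l$ are admissible and $\|\tilde a_l-a_l\|\le\tau$.

The gradient of $F$ with respect to $W_k$ is $b_ka_{k-1}^\top$, where
$$b_k^\top=U_{L+1}D_LU_L\cdots U_{k+1}D_k,\qquad b_{L+1}=1 .$$
Replace the factors one at a time. This writes $\tilde b_k^\top-b_k^\top$ as a sum of at most $2L$ terms $P(\tilde X-X)\tilde P$, where $P$ is a segment at initialization and $\tilde P$ is a segment at $\theta$. There are two cases.

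* If $X=U_j$, the term has norm at most $CL^2r\sqrt{2/m}\le C\tau$.
* If $X=D_j$, let $\Pi$ be the coordinate projection onto $S_j$, so that $\tilde X-X=\Pi(\tilde X-X)$. Write $P=\sqrt{2/m}\,w^\top P_0$ with $w^\top=W_{L+1}$. The matrix $H=\frac2mP_0\Pi P_0^\top$ depends on neither $w$ nor $\theta$. It has rank at most $3\tau m$ and norm at most $CL^2/m$. By (A.1),
$$\|P\Pi\|^2=w^\top Hw\le4\tau m\|H\|\le CL^2\tau .$$
The term therefore has norm at most $CL^2\sqrt\tau$.

So $\|\tilde b_k-b_k\|\le CL^3\sqrt\tau$. Since $\|b_k\|\le CL$ and $\|\tilde a_{k-1}\|\le3$, each of the $L+1$ gradient blocks moves by at most $CL^3\sqrt\tau$ in Frobenius norm. This proves (b). ∎

## B Information Gain Bound

**Proof of Theorem 4.1.** We use the same spectral input as [1], namely [18, Proposition 5] and [19, Corollary 3]. In spherical harmonics orthonormal for the uniform probability measure,
$$k_{\rm NN}(x,x')=\sum_{r\ge0}\mu_r\sum_{s\le M_r}Y_{r,s}(x)Y_{r,s}(x'),\qquad 0\le\mu_r=O\big((1+r)^{-d}\big),\quad M_r=O\big((1+r)^{d-2}\big).$$
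As in [20], we use the addition theorem $\sum_sY_{r,s}(x)^2=M_r$. We then compare with the uniform design, in the manner of [21].

Let $\psi(x)=(\sqrt{\mu_r}\,Y_{r,s}(x))_{r,s}$, and let $\Psi(G)$ be its average over the nodes of $G$. This is a feature map for $k_{\rm GNN}$. Put $A=\lambda^{-1}\sum_{i\le T}\Psi(G_i)\Psi(G_i)^\top$, and let $D$ be diagonal with entry $d_r=T\mu_r/\lambda$ at position $(r,s)$. Both are positive trace-class operators, so
$$\log\det(I+A)\le\log\det(I+D+A)\le\log\det(I+D)+\operatorname{tr}\big((I+D)^{-1}A\big).$$
By Jensen's inequality over nodes and the addition theorem, the trace is at most $\sum_rM_rd_r/(1+d_r)\le\sum_rM_r\log(1+d_r)$. Therefore
$$\gamma_T\le\sum_rM_r\log(1+d_r)=O\Big(\log(1+T)+\int_0^\infty s^{d-2}\log(1+Ts^{-d})\,ds\Big).$$
Rescaling $s$ by $T^{1/d}$ shows that the integral is a finite multiple of $T^{(d-1)/d}$. ∎

## C Proof of Theorem 4.2 and Theorem 4.3

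### C.1 Proof of Theorem 4.2

Set
$$\alpha=m\eta,\qquad \nu=\sqrt{L+2},\qquad \bar y=\nu B+\sigma\sqrt{2\log(12t/\delta)},\qquad R=2\nu\bar y/\lambda .$$
Except with probability $\delta/6$, all $|y_i|\le\bar y$. We use the coordinates $u=\sqrt m(\theta-\theta^0)$. Write $f_u(G)$ for the network output and $\phi_u(G)$ for its gradient in $u$. This gradient is the average of $\nabla F$ over the nodes of $G$, and $\phi_0=\phi$.

**Step 1 (Linearization).** Apply Proposition 3.1 to all $(N|\mathcal G|)^2$ pairs of node features. A width of the stated polynomial size makes the total failure probability at most $\delta/6$, and ensures
$$R\le cL^{-2}m^{1/6},\qquad \zeta\le\min\Big\{1,\ \frac{\lambda_0}{4|\mathcal G|},\ \frac{\lambda}{6\nu+2\lambda}\Big\}.$$
Averaging over nodes gives, for all $G$ and all $\|u\|\le R$,
$$\|\phi(G)\|\le\nu,\qquad\|\phi_u(G)-\phi(G)\|\le\zeta,\qquad|f_u(G)-\phi(G)^\top u|\le\zeta R.\tag{C.1}$$
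The last bound follows by integrating the second along the line from $0$ to $u$. The chain rule is valid almost everywhere on this line. Indeed, each pre-activation is piecewise polynomial along it, so on each piece it either has finitely many zeros or vanishes together with its derivative.

Let $\Phi$ have rows $\phi(G)^\top$, and put $\hat K=\Phi\Phi^\top$. Then $\|\hat K-K\|\le|\mathcal G|\zeta\le\lambda_0/4$, so
$$\tfrac34K\preceq\hat K\preceq\tfrac54K.\tag{C.2}$$
The vector $u^*=\Phi^\top\hat K^{-1}\mathbf f$ therefore satisfies $\phi(G)^\top u^*=f^*(G)$ for all $G$, and $\|u^*\|^2=\mathbf f^\top\hat K^{-1}\mathbf f\le\frac43B^2$.

**Step 2 (Gradient descent).** Put $\Sigma=Z-\lambda I$, $Q=I-2\alpha Z$ and $b=\frac1t\sum_{i<t}y_i\phi(G_i)$. The learning rate gives $2\alpha(\lambda+\nu^2)\le1$, so $0\preceq Q\preceq(1-2\alpha\lambda)I$. Also $\|b\|\le\nu\bar y=\lambda R/2$. Gradient descent reads $u_0=0$ and
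$$u_{j+1}=Qu_j+2\alpha\big(b-\xi(u_j)\big),\tag{C.3}$$
where
$$\xi(u)=\frac1t\sum_{i<t}\Big[\big(f_u(G_i)-\phi(G_i)^\top u\big)\phi_u(G_i)+\big(\phi(G_i)^\top u-y_i\big)\big(\phi_u(G_i)-\phi(G_i)\big)\Big].$$
For $\|u\|\le R$, (C.1) and $\bar y\le\lambda R$ give $\|\xi(u)\|\le\zeta(3\nu+\lambda)R\le\lambda R/2$. Hence $\|u_j\|\le R$ implies $\|u_{j+1}\|\le(1-2\alpha\lambda)R+2\alpha\lambda R=R$, and all iterates stay in the ball.

Summing the geometric series in (C.3) shows that $u_J$ is within $\zeta(3\nu+\lambda)R/\lambda$ of $v=(I-Q^J)Z^{-1}b$. By (C.1) again,
$$|\hat\mu(G)-\phi(G)^\top v|\le\omega:=\zeta R\,(1+\nu+3\nu^2/\lambda).\tag{C.4}$$

**Step 3 (Bias and noise).** Fix $G$, and write $\phi=\phi(G)$ and $s=\|Z^{-1/2}\phi\|=\hat\sigma(G)/\sqrt\lambda$. Since $b=\Sigma u^*+\frac1t\sum_{i<t}\epsilon_i\phi(G_i)$,
$$f^*(G)-\phi^\top v=\lambda\phi^\top Z^{-1}u^*+\phi^\top Z^{-1}Q^J\Sigma u^*-\frac1t\sum_{i<t}\epsilon_i\,\phi^\top(I-Q^J)Z^{-1}\phi(G_i).$$
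The matrices $Q,Z,\Sigma$ commute, with $\lambda I\preceq Z$ and $\Sigma\preceq Z$. Moreover $\|\Sigma^{1/2}u^*\|=Y$. By Cauchy–Schwarz, the first two terms are at most $s\sqrt\lambda\,\|u^*\|$ and $s(1-2\alpha\lambda)^JY$ in absolute value.

Condition on the graphs and on any $\theta^0$ in the event of Step 1. The third term is then sub-Gaussian with variance proxy
$$\frac{\sigma^2}{t}\,\phi^\top(I-Q^J)^2Z^{-1}\Sigma Z^{-1}\phi\le\frac{\sigma^2s^2}{t}.$$
Except with probability $2\delta/3$, its absolute value is at most $s\sigma\sqrt{2\log(3|\mathcal G|/\delta)/t}$ for every $G$. The three failure probabilities sum to $\delta$. Outside these events,
$$|f^*(G)-\hat\mu(G)|\le s\Big(\sqrt{\tfrac43\lambda}\,B+\sigma\sqrt{\tfrac2t\log\tfrac{3|\mathcal G|}{\delta}}+(1-2\alpha\lambda)^JY\Big)+\omega.\tag{C.5}$$

**Step 4 (Absorbing the remainder).** By (C.2), $s^2\ge3\lambda_0/(4(\lambda+\nu^2))$. The remainder $\omega$ is $\zeta$ times a linear function of $(B,\sigma)$. Comparing the coefficients of $B$ and $\sigma$ gives
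$$\omega\le s\Big(\frac{\sqrt\lambda\,B}{4}+\frac{\sigma}{7\sqrt t}\Big)$$
as soon as $1/\zeta$ exceeds a polynomial in $t,L,\lambda,\lambda^{-1},\lambda_0^{-1}$ and $\log(1/\delta)$. Since $\zeta=CL^4m^{-1/6}$, this is again a polynomial condition on $m$.

Finally, $\sqrt{4/3}+\frac14<\sqrt2$, and $\sqrt{2\log(3x)}+\frac17\le2\sqrt{\log(2x)}$ for all $x\ge1$. Substituting these and $s=\hat\sigma(G)/\sqrt\lambda$ into (C.5) proves the theorem. ∎

### C.2 Proof of Theorem 4.3

We follow the standard elimination argument [1, 22]. There are at most $E$ episodes. Consider one of length $n$ that is followed by another, so that $t=n+1\le T$. Its initialization and queries are independent of its own noise.

Apply Theorem 4.2 with coefficient $\lambda/t$ and failure probability $\delta/E$. Then $\hat\sigma^2$ equals (2). By the choice of $J$, the optimization term is at most
$$B\sqrt{(L+1)T/\lambda}\;e^{-2m\eta\lambda J/T}\le B.$$
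With probability at least $1-\delta$, all intervals $\hat\mu\pm\beta\hat\sigma$ are thus valid, and (C.1) and (C.2) hold.

On this event $G^*$ is never eliminated. Every graph that survives the episode has regret at most $4\beta\max\hat\sigma$, where the maximum is over the graphs active in that episode.

Let $v_i\le\nu^2$ be the variance of the episode's $i$-th query just before it is made, and let $\hat K_n$ be the Gram matrix of the queried features. Variances decrease with data, and each query maximizes the current variance. Using $\log(1+x)\ge x/(1+x)$ and the matrix determinant lemma,
$$n\max\hat\sigma^2\le\sum_{i\le n}v_i\le(\lambda+\nu^2)\sum_{i\le n}\log(1+v_i/\lambda)=(\lambda+\nu^2)\log\det(I+\hat K_n/\lambda).$$
By (C.2) and $\log(1+\frac54x)\le\frac54\log(1+x)$, the log-determinant is at most $\frac52\gamma_T$.

The next episode has at most $2n$ rounds, so its regret is at most $C\beta\sqrt{(\lambda+L)\,n\gamma_T}$. Summing over $n=1,2,4,\ldots\le T$ and adding $2B\sqrt{L+1}$ for the first round gives the claim. ∎
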